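# Two Factors Train, Four Factors Freeze: Row-Normalized SGD for Kronecker Multi-layers in a Teacher–Student Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting a layer of width $N$ into $d$ Kronecker factors, with an activation after each, makes it cheaper to evaluate as $d$ grows. We show that training behaves differently. We study one rank-one, bias-free tanh layer learning a teacher of the same form with well-spread weights. The input entries are independent Gaussians passed through tanh. The algorithm is online stochastic gradient descent (SGD) on the squared loss, with unit-norm rows, a random start and an inverse-polylogarithmic learning rate.

With two factors, any fixed accuracy is reached with high probability after $\mathrm{polylog}\,N$ samples. This costs asymptotically less than one dense forward pass. With four or more factors, the layer stays uncorrelated with the teacher for superpolynomially many steps, and forever if population gradients are used. The cause is a finite-width kurtosis term that freezes the weights at their initial signs. The correlation loss removes this term, and SGD then takes $N^{1-2/d}$ samples up to logarithms. In a Gaussian model of gradient noise, no optimizer improves that exponent with $O(N^{2/d})$ parameters.

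## 1. Introduction

Hogue, Kirby and Narayan [1] replace a dense layer by a Kronecker dual layer (KDL), which applies two small matrices with an activation between them. Repeating the split gives a Kronecker multi-layer (KML) with four factors. Their KDL networks trained faster than large fully connected networks. Their four-factor networks trained only after the weight sharing was relaxed, and the value of higher orders was left open. The analysis in [1] covers approximation error and the cost of one step, but not the number of steps.

We determine how that number depends on the order, for a single layer with normalized rows and labels produced by a layer of the same form. Under the assumptions of Section 2 we prove the following.

(i) SGD trains a KDL from a random start with polylogarithmically many samples. For Gaussian inputs, fully connected networks need $N/\mathrm{polylog}\,N$.

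(ii) With tanh activations and $d\ge4$ factors, the same algorithm fails even with unlimited data.

(iii) With the correlation loss it succeeds at every order, using $N^{1-2/d}$ samples up to logarithms. The total cost is again least at $d=2$.

(iv) The exponent $1-2/d$ is optimal for layers of this size under idealized gradient noise, although a spectral method that reads the samples directly avoids it.

The main result is the contrast between (i) and (ii).

### 1.1. Related work

Structured layers are compared empirically in [2, 3], where parameter sharing is associated with worse scaling. Three theoretical lines are closer to ours.

(i) Each output of our layer is a deep convolutional network with non-overlapping patches. Oymak and Soltanolkotabi [4] show that the input–output correlation tensor of such a network is nearly rank one, and estimate the filters from it.

(ii) Ben Arous, Gheissari and Jagannath [5] relate the sample complexity of online spherical SGD to the flatness of the loss at initialization. The exponent $1-2/d$ arises from this mechanism.

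(iii) The closest work is that of Bruna [6]. It treats online spherical SGD on a correlation objective for a multiscale single-index model, by comparing with the linear model and propagating incoherence. Our convergence proof has the same broad strategy. Here each factor has $n$ rows, whose overlaps of size $n^{-1/2}$ cancel to an average of size $n^{-1}$, and the error terms must respect this cancellation.

Spurious minima in teacher–student problems are known [7], and kurtosis flows are classical in independent component analysis [8]. We know of no earlier theorem in which a vanishing finite-width correction traps almost every initialization once the number of factors passes a threshold.

The supporting lower bounds adapt symmetry arguments from [9, 10]. The spectral method is in the spirit of partial-trace algorithms [11]. Cumulant expansions for smooth test functions are classical [12].

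### 1.2. Notation

The order $d\ge2$ and the activations are fixed, $N=n^d$, $\Lambda=\log n$, and $n\to\infty$. We write $a\lesssim b$ or $a=\tilde O(b)$ if $|a|\le\Lambda^Cb$ for large $n$. The exponent $C$ never depends on the learning rate.

Euclidean and Frobenius norms are $\|\cdot\|$, and the spectral norm is $\|\cdot\|_2$. For an $n\times n$ matrix,
$$\|W\|_\sharp=\max\{\|W\|_2,\ \sqrt n\max_{a,k}|W_{ak}|\}.$$
The symbol $\circ$ between arrays is the entrywise product, and powers of vectors are entrywise. A plain $g$ is a standard normal variable.

## 2. Kronecker Multi-layers

For a tensor $A$ of order $d$ and side $n$, let $A_{(j)}\in\mathbb R^{n\times N/n}$ be its unfolding along mode $j$. Given $n\times n$ matrices $W=(W_1,\dots,W_d)$, define
$$A^0=X,\qquad Z^j_{(j)}=W_jA^{j-1}_{(j)},\qquad A^j=\phi_j(Z^j),\qquad F_W(X)=A^d .$$
With biases omitted, $d=2$ is the rank-one KDL of [1] and $d=4$ is their KML with shared weights.

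**Data.** The entries of $X$ are independent copies of $\phi_0(g)$. Each of $\phi_0,\dots,\phi_d$ is odd and smooth, has positive derivative, and has bounded derivatives of every order $\ge1$. Both tanh and the identity qualify.

The label is $Y=F_{W^*}(X)$, where each $W_j^*$ has unit rows and $\|W_j^*\|_\sharp\le\Lambda$. Normalized Hadamard matrices satisfy this condition, as do random orthogonal matrices with high probability.

The risk is $\mathcal R(W)=N^{-1}\mathbb E\|F_W(X)-Y\|^2$. Put
$$v_0=\mathbb E\phi_0(g)^2,\qquad v_j=\mathbb E\phi_j(\sqrt{v_{j-1}}\,g)^2 .$$
The zero predictor has risk $v_d+o(1)$, and a randomly initialized layer has risk $2v_d+o(1)$.

**Training.** Let
$$\mathcal L_\beta=\tfrac\beta2\|F_W(X)\|^2-\langle F_W(X),Y\rangle,\qquad G_j=-\tfrac nN\nabla_{W_j}\mathcal L_\beta .$$
Thus $\beta=1$ gives the squared loss and $\beta=0$ the correlation loss. The rows of $W(0)$ are independent and uniform on the sphere. Each step draws a fresh sample and updates every row $\mathbf w$ of every factor by
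$$\mathbf w^+=\frac{\mathbf w+\eta\mathbf g^\perp}{\|\mathbf w+\eta\mathbf g^\perp\|},\qquad \mathbf g^\perp=\mathbf g-\langle\mathbf g,\mathbf w\rangle\mathbf w, \tag{2.1}$$
where $\mathbf g$ is the corresponding row of $G_j$.

## 3. Training and the Number of Factors

Below, $q_0$ is a sufficiently large constant depending only on $d$ and the activations.

### 3.1. Convergence and freezing

**Theorem 3.1.** *Suppose that $d=2$ and $\beta=1$, or that $d\ge2$ and $\beta=0$. Fix $q\ge q_0$ and $\varepsilon>0$, and let $\eta=\Lambda^{-q}$. With probability $1-o(1)$,*
$$\min_{t\le\Lambda^{q+2}N^{1-2/d}}\mathcal R(W(t))\le\varepsilon,$$
*while $\mathcal R(W(t))=2v_d+o(1)$ for all $t\le N^{1-2/d}$.*

**Theorem 3.2.** *Suppose that $d\ge4$, $\beta=1$, $\phi_0=\dots=\phi_d=\tanh$, and*
$$0<\eta\le\min\{1,\ n^{d-4}\Lambda^{-q_0}\}.$$
*With probability $1-o(1)$,*
$$\mathcal R(W(t))=2v_d+o(1)\quad\text{uniformly for }t\le n^{\log n}.$$
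*For those $t$ that also satisfy $t\ge n\Lambda^2/\eta$, and for every $j$,*
$$\frac1{n^2}\sum_{a,k}\big|\sqrt n\,W_j(t)_{ak}-\operatorname{sign}W_j(0)_{ak}\big|\le n^{-1/2}.$$
*The same holds for fresh minibatches of any size. If $G_j$ is replaced by $\mathbb EG_j$, the upper limit on $t$ can be removed.*

The proofs are in Appendices B and C. The reason for the threshold is as follows.

A row is pulled toward its target with a force proportional to the product of the mean overlaps of the other factors. Initially this force has size $n^{1-d}$. Since the activations are not Gaussian, the term $\|F_W\|^2$ also contributes a potential $\sum_kw_k^4$. Its minima are the points $(\pm1,\dots,\pm1)/\sqrt n$, where its curvature has order $1/n$. The teacher can therefore displace a row by only about $n^{2-d}$. For $d\ge4$ this is negligible beside the initial mean overlap $1/n$, so the overlaps never reinforce one another.

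### 3.2. Other optimizers and fully connected networks

The next bound allows any depth, Kronecker rank, biases or unnormalized weights. In exchange, it replaces sampling noise by independent Gaussian noise. Each coordinate receives the variance that unit label noise would give it on one sample.

**Proposition 3.3.** *Let $n$ be even. Multiply each teacher factor on both sides by independent uniform signed permutation matrices. Let $F_\theta$, $\theta\in\mathbb R^P$, be any model that is square integrable together with its partial derivatives. Suppose an algorithm learns about the teacher only through $M$ adaptive queries $\theta$, each returning*
$$\mathbb E\langle\partial_pF_\theta,\beta F_\theta-Y\rangle+(\mathbb E\|\partial_pF_\theta\|^2)^{1/2}g_p,\qquad p=1,\dots,P,$$
*with fresh standard normal $g_p$. The $L^2$ angle between its nonzero output $\hat F$ and the teacher satisfies*
$$\mathbb E|\cos\angle(\hat F,F_{W^*})|\le N^{-1}+C\sqrt{MP/N}.$$

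For $P=O(n^2)$, constant correlation thus requires $\Omega(N^{1-2/d})$ queries.

**Proposition 3.4.** *Let $\phi_0$ be the identity. Consider a network whose input enters only through a dense layer, initialized with i.i.d. centered Gaussian weights independently of the other parameters. After any number of SGD steps on $M$ samples, with or without weight decay or row normalization, its expected risk is at least $v_d-o(1)-\tilde O(M/N)$.*

### 3.3. Numerical cost of training

The teachers in Theorem 3.2 are easy to learn by other means. For two independent samples $(X,Y)$ and $(X',Y')$, define an operator on $n\times n$ matrices by
$$\mathcal K_j(U)=N^{-1}\,\big(Y_{(j)}Y_{(j)}'^{\,T}\big)\,U\,\big(X'_{(j)}X_{(j)}^T\big).$$

**Proposition 3.5.** *Average $\mathcal K_j$ over $\lceil\Lambda^{q_0}\rceil$ independent pairs. Take its leading left singular vector and normalize the rows to obtain $W_j$. Choose the sign of $W_1$ so that $\langle F_W(X),Y\rangle\ge0$ on one further sample. Then $\mathcal R(W)=o(1)$ with probability $1-o(1)$. Using the power method, the cost is $N^{1+1/d}\,\mathrm{polylog}\,N$.*

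The three propositions are proved in Appendix D. With classical matrix products, one SGD step costs $O(N^{1+1/d})$. Table 1 collects the totals.

| Model and method | Samples | Operations |
|---|---|---|
| Dense, width $N$, Gaussian inputs | at least $N$ | at least $N^3$ |
| $d=2$, squared loss | $1$ | $N^{3/2}$ |
| $d\ge4$, squared loss, tanh | superpolynomial | superpolynomial |
| $d\ge2$, correlation loss | $N^{1-2/d}$ | $N^{2-1/d}$ |
| $d\ge2$, spectral method | $1$ | $N^{1+1/d}$ |

*Table 1: Cost of reaching a small fixed risk, up to logarithmic factors, under the hypotheses of the results above.*

## 4. Conclusions

In this model, a split into two factors makes the whole training run asymptotically cheaper than one dense forward pass. A further split makes squared-loss SGD fail, because of a correction that vanishes at infinite width. The savings of higher orders can be recovered by a spectral method.

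The freezing theorem relies on normalized rows. The experiments in [1] use free weights, biases and several layers, so we do not claim that it explains them. The logarithmic exponents are not optimized. The borderline case $d=3$ with squared loss remains open, as do larger learning rates.

## Appendix A. Back-Propagation Estimates

Lemmas A.1 and A.2 control the gradient noise. Lemma A.3 expands the population loss, Lemma A.4 derives the mean gradient, and Lemma A.5 determines the sign of the kurtosis term.

Call $W$ *regular* if its rows are unit vectors and $\|W_j\|_\sharp\le\Lambda^2$ for all $j$. Put $\sigma=\sqrt{n/N}$ and $\Xi_j=G_j-\mathbb EG_j$, with rows $\boldsymbol\xi$. For a row $\mathbf w$ and its teacher row $\mathbf w^*$, set
$$r=\langle\mathbf w,\mathbf w^*\rangle,\qquad p_\alpha=\sum_kw_k^{\alpha_1}(w_k^*)^{\alpha_2}.$$
Taking averages and maxima over the rows of $W_j$, set
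$$m_j=\operatorname{avg}r,\qquad \mu_j=|m_j|+\tfrac1n,\qquad \rho_j=\max|r|,$$
$$\omega_j=\max(|p_{31}|+|p_{13}|)+\tfrac{\rho_j}n+\tfrac1{n^2},\qquad \bar\mu_j=\prod_{i\ne j}\mu_i.$$

We use two known inequalities. Let $H$ be a smooth function of a standard Gaussian vector, and let $\mathbf g'$ be an independent copy of that vector. The Maurey–Pisier inequality [13, Theorem 2.2] states that $\mathbb E\Phi(H-\mathbb EH)\le\mathbb E\Phi(\frac\pi2DH\,\mathbf g')$ for convex $\Phi$. The conditional covariance of $DH\,\mathbf g'$ is at most $\|DH\|_2^2I$. Hence every seminorm satisfies
$$\big\||H-\mathbb EH|\big\|_{L^p}\le\tfrac\pi2\,\big\|\|DH\|_2\big\|_{L^p}\,\big\||\mathcal G|\big\|_{L^p},\tag{A.1}$$
where $\mathcal G$ is a standard Gaussian array of the same shape as $H$.

Second, for matrix martingale differences and the Schatten norm with $p\ge2$, we have [14]
$$\Big(\mathbb E\big\|\textstyle\sum_uD_u\big\|_{S_p}^p\Big)^{2/p}\le(p-1)\sum_u\big(\mathbb E\|D_u\|_{S_p}^p\big)^{2/p}.\tag{A.2}$$

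Bounds on random quantities in this appendix are in $L^p$ with $p=\Lambda^3$. For this $p$, the Schatten and spectral norms are comparable. By Markov's inequality, $n^{O(\Lambda)}$ such bounds hold pointwise and simultaneously with probability $1-o(1)$.

**Lemma A.1.** *For regular $W$ and any fixed matrix $U$,*
$$|\langle\Xi_j,U\rangle|\lesssim\sigma\|U\|,\qquad\|\Xi_j\|_\sharp\lesssim\sigma\sqrt n .$$
*The same bounds hold for the row-wise projection $\Xi_j^\perp$.*

*Proof.* Call a tensor $H$ *tame* if it is an odd function of the underlying Gaussians and $\big\|\|DH\|_2\big\|_{L^p}\le(p\Lambda)^C$ for all $p\ge2$. A tame tensor has mean zero. By (A.1), its largest entry is $\lesssim1$ and its unfoldings have spectral norm $\lesssim\sqrt{N/n}$, with polynomial dependence on $p$.

Tameness is preserved by sums and by linear maps of norm $\lesssim1$. By the product rule and the entry bound, it is also preserved by
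$$(Z,H_1,\dots,H_s)\mapsto\phi_j^{(s)}(Z)\circ H_1\circ\dots\circ H_s,\qquad s\ge0.\tag{A.3}$$
The forward and backward passes use only these operations. Thus $A^{j-1}$ and $\Delta^j=-\partial\mathcal L_\beta/\partial Z^j$ are tame. Since
$$G_j=\sigma^2\Delta^j_{(j)}(A^{j-1}_{(j)})^T,$$
the Jacobian of $G_j$ has norm $\lesssim\sigma$. Projection does not increase this norm. Apply (A.1). ∎

**Lemma A.2.** *For regular $W$ there is a number $V_j$, the same for all rows of $W_j$, such that*
$$\|\boldsymbol\xi\|^2=V_j+\tilde O\big(\sigma^2n\,(n^{-1/2}+|r|)\big).$$

*Proof.* The gradient of $\|\boldsymbol\xi\|^2$ is $\lesssim\sigma^2\sqrt n$. By (A.1), it suffices to estimate the mean.

Let $\mathbf a_k,\mathbf a_k^*$ be the $k$th rows of $A^{j-1}_{(j)}$ for the student and the teacher. All other sublayers act identically and separately on the slices of mode $j$. Hence these pairs are i.i.d. and centered, and the entries of $\mathbf g$ are
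$$\sigma^2\langle\mathcal D(S),\mathbf a_k\rangle,\qquad S=\sum_k(w_k\mathbf a_k,w_k^*\mathbf a_k^*),$$
where the map $\mathcal D$ does not depend on the row. By (A.3), derivatives of $\mathcal D$ of bounded order, at tame points in tame directions, are tame.

The matrix $\Sigma=\operatorname{Cov}(\mathbf a_k)$ has norm $\lesssim1$ by (A.1). Therefore all such derivatives of $Q(S)=\sigma^2\langle\mathcal D(S),\Sigma\mathcal D(S)\rangle$ are $\lesssim1$.

Deleting the $k$th summand of $S$ makes $\mathcal D(S)$ independent of $\mathbf a_k$, and changes it by $n^{-1/2}$ times a tame vector. The inner product of two tame vectors of length $N/n$ has standard deviation $\lesssim1/\sigma$, again by (A.1). Consequently
$$\mathbb E\xi_k^2=\sigma^2\big(\mathbb EQ(S)+\tilde O(n^{-1/2})\big).$$

Now replace the pairs $(\mathbf a_k,\mathbf a_k^*)$ one at a time by Gaussian pairs with the same covariance. All intermediate sums are tame. Taylor expansion to third order shows that each replacement changes $\mathbb EQ$ by $\tilde O(n^{-3/2})$.

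The final sum has the law of $(\mathbf b,\ r\mathbf b^*+\sqrt{1-r^2}\,\mathbf b')$, where $(\mathbf b,\mathbf b^*)$ is one Gaussian pair and $\mathbf b'$ is an independent copy of $\mathbf b^*$. This differs from $(\mathbf b,\mathbf b')$ by $|r|$ times a tame vector. Take $V_j=\sigma^2n\,\mathbb EQ(\mathbf b,\mathbf b')$. ∎

One output entry depends on one row $\mathbf w_j$ of each factor. Write $r_j$ and $p_\alpha^j$ for the quantities of that row. Jointly with its label, the entry has the law of $(U_d,U_d^*)$, where $U_0=U_0^*=\phi_0(g)$ and
$$(U_j,U_j^*)=\phi_j\Big(\sum_k\big(w_{jk}U_{j-1,k},\ w_{jk}^*U_{j-1,k}^*\big)\Big).\tag{A.4}$$
The pairs indexed by $k$ are independent copies of $(U_{j-1},U_{j-1}^*)$. They are symmetric, and all their moments are bounded by Khintchine's inequality.

Let $\chi_j(s)=\mathbb E\phi_j(z)\phi_j(z')$, where $(z,z')$ is centered Gaussian with variances $v_{j-1}$ and covariance $s$. Define
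$$f(\mathbf r)=\chi_d\big(r_d\,\chi_{d-1}(\cdots r_2\,\chi_1(r_1v_0))\big).$$
Each $\chi_j$ is odd and smooth, and $\chi_j'=\mathbb E\phi_j'(z)\phi_j'(z')>0$. Hence $f(0)=0$, $f(1,\dots,1)=v_d$, and
$$\partial_jf=H_j(\mathbf r)\prod_{i\ne j}r_i .\tag{A.5}$$
Here $H_j$ is smooth, positive and even in each variable on $[-1,1]^d$. The value $H_j(0)=c_0$ does not depend on $j$.

A *correction* is a nonconstant monomial in the $p_\alpha^j$ with $|\alpha|\ge4$ even. Its *weight* is the sum of $|\alpha|/2-1$ over its factors. A correction of weight $s$ is $\lesssim n^{-s}$, and the entries of its spherical gradient are $\lesssim n^{-s-1/2}$.

**Lemma A.3.** *For rows of a regular $W$,*
$$\mathbb EU_dU_d^*=f(\mathbf r)+\sum_\pi f_\pi(\mathbf r)\,\pi+R,\qquad \mathbb EU_d^2=v_d+\sum_jb_jp_{40}^j+\sum_{\pi'}b_{\pi'}\pi'+R'.$$
*The sums run over finitely many corrections, and each $\pi'$ has weight at least two. The smooth functions $f_\pi$ and the constants $b$ do not depend on $n$. Each $f_\pi\pi$ is odd in every $\mathbf w_j$. The remainders and their spherical gradients are $O(n^{-2d})$.*

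*Proof.* Allow unit rows with entries up to $2\Lambda^2/\sqrt n$, and fix $K\ge2$. Let $\psi$ be smooth with derivatives of polynomial growth. We claim that $\mathbb E\psi(U_j,U_j^*)$ equals, up to $\tilde O(n^{-K})$, a finite combination of $1$ and corrections with coefficients smooth in $\mathbf r$. This is trivial for $j=0$.

For the inductive step, absorb $\phi_j$ into $\psi$ and let $S$ be the sum in (A.4). Its cumulants are $\kappa_\alpha(S)=p_\alpha^j\kappa_\alpha(U_{j-1},U_{j-1}^*)$, and those of odd order vanish. Let $S'$ be an independent Gaussian with the same covariance, and put
$$I_\psi(u)=\mathbb E\psi(\sqrt u\,S+\sqrt{1-u}\,S').$$
For a random vector $\zeta$ and a polynomial $h$,
$$\mathbb E\zeta_ih(\zeta)=\sum_\alpha\kappa_{\alpha+e_i}(\zeta)\,\mathbb E\partial^\alpha h(\zeta)/\alpha!.$$
Differentiate $I_\psi$ and apply this identity to each summand of $S$, after Taylor expansion to degree $2K$. Each summand leaves an error $\tilde O(n^{-K-1})$. The second cumulants cancel against the Gaussian part, so
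$$I_\psi'(u)=\sum_{4\le|\alpha|\le2K}\frac{|\alpha|}{2\,\alpha!}\,u^{|\alpha|/2-1}\kappa_\alpha(S)\,I_{\partial^\alpha\psi}(u)+\tilde O(n^{-K}).\tag{A.6}$$

Integrate (A.6) and iterate $K$ times. Up to $\tilde O(n^{-K})$, this expresses $\mathbb E\psi(S)$ as a finite combination of products of cumulants and Gaussian expectations $\mathbb E\partial^\alpha\psi(S')$. These expectations are smooth in the covariance on the closed positive semidefinite cone, by Gaussian integration by parts. Insert the inductive expansions of the cumulants and the covariance, and Taylor expand about the leading covariance. This proves the claim.

The leading terms are $f$ and $v_d$. The expansion of $\mathbb EU_d^2$ involves no teacher rows, so its coefficients are constant and its corrections of weight one are the $p_{40}^j$. Since $\mathbb EU_dU_d^*$ is odd in each $\mathbf w_j$, its expansion may be antisymmetrized.

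Finally, second derivatives of the remainders along great circles are $O_K(n^C)$, with $C$ independent of $K$. A difference quotient with step $n^{-K/2}$ bounds their gradients by $\tilde O(n^{C-K/2})$. Take $K$ large. ∎

In particular, every regular $W$ satisfies
$$\mathcal R(W)=2v_d-2\operatorname{avg}f(\mathbf r)+\tilde O(1/n),\tag{A.7}$$
where the average is over output entries.

**Lemma A.4.** *Let $W$ be regular and put $\Gamma_j=\prod_{i\ne j}(\mu_i+\rho_i^3)$. Each row of $W_j$ satisfies*
$$\mathbb E\mathbf g^\perp=\gamma\,(\mathbf w^*-r\mathbf w)-2\beta b_j(\mathbf w^3-p_{40}\mathbf w)+\mathbf e,\tag{A.8}$$
*with $|\gamma|\lesssim\Gamma_j$ and $|e_k|\lesssim n^{-3/2}(\Gamma_j+\beta/n)$.*

*Suppose further that, for some $\vartheta\in[n^{-0.1},1]$ and all rows of every $W_i$,*
$$-\Lambda^2n^{-1/2}\le r\le\Lambda^2(n^{-1/2}+\mu_i),\qquad\omega_i\lesssim\vartheta\mu_i.\tag{A.9}$$
*Then $\Gamma_j\lesssim\bar\mu_j$ and*
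$$\gamma=\bar H\prod_{i\ne j}m_i+\tilde O(\vartheta\bar\mu_j).\tag{A.10}$$
*Here $\bar H$ lies between two positive constants. It equals $c_0+o(1)$ if all $\mu_i\le n^{-0.4}$.*

*Proof.* The mean gradient is the spherical gradient of $\mathbb EU_dU_d^*-\frac\beta2\mathbb EU_d^2$, averaged over the rows of the other factors. In Lemma A.3, differentiation in $r_j$ produces $\gamma$, and $b_jp_{40}^j$ produces the second term of (A.8). Everything else is placed in $\mathbf e$.

Factor each correction as $\pi=\prod_i\pi_i$ according to the mode. For $i\ne j$, the average over rows of $W_i$ acts on expressions $h(r_i)\pi_i$ that are odd in $\mathbf w_i$. There are three cases, each with constants controlled by $\|h\|_{C^3}$.

- If $\pi_i=1$, then $h$ is odd, and the average is $O(|m_i|+\rho_i^3)$.
- If $\pi_i\ne1$ is even in $\mathbf w_i$, then $h$ is odd, and the average is $\lesssim\rho_i/n\le\omega_i$.
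- If $\pi_i$ is odd, then it is $p_{31}$, $p_{13}$, or of weight at least two. The average is $\lesssim\omega_i$.

The coefficients have bounded mixed derivatives, so these bounds multiply over $i\ne j$. Since $\omega_i\lesssim1/n$, the first assertion follows.

Under (A.9) we have $\rho_i^3\lesssim\mu_i$. A correction has a nonconstant factor either in mode $j$, where it is $\lesssim1/n$, or in a mode $i\ne j$, where it contributes $\lesssim\vartheta\mu_i$. Thus corrections contribute $\tilde O(\vartheta\bar\mu_j)$ to $\gamma$.

It remains to average (A.5). For each $i$ there is a probability measure $P_i$ such that all even $h$ satisfy
$$\operatorname{avg}\,r\,h(r)=m_i\int h\,dP_i+\tilde O(n^{-0.1}\mu_i)\|h\|_{C^2}.$$
If $\mu_i\le n^{-0.4}$, take the point mass at $0$. The error is then $\lesssim\rho_i^3\lesssim n^{-1.2}$. Otherwise weight the rows by $\max(r,0)$, which gives an error $\lesssim n^{-1/2}$. Applying this in each mode $i\ne j$ gives (A.10), with $\bar H$ an average of $H_j$. ∎

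**Lemma A.5.** *If $\phi_0=\dots=\phi_d=\tanh$, then every $b_j$ is positive.*

*Proof.* Put $v_{-1}=1$ and $\Phi(v)=\mathbb E\tanh^2(\sqrt v\,g)$, so that $\Phi'>0$. The first term of (A.6) gives
$$b_j=\tfrac1{24}\,\kappa_4\big(\tanh(\sqrt{v_{j-2}}\,g)\big)\cdot\mathbb E(\tanh^2)^{(4)}(\sqrt{v_{j-1}}\,g)\cdot\prod_{i>j}\Phi'(v_{i-1}).$$

Let $U=\tanh(sg)$ and $c=\mathbb EU^2$. As $|g|$ increases, $U^2-cg^2$ changes sign once, from positive to negative, while $U^2+cg^2$ increases. The first function has mean zero, so their product has negative mean. That mean is $\mathbb EU^4-3c^2=\kappa_4(U)$.

Next, $\tanh^2=1-\operatorname{sech}^2$, and $\operatorname{sech}^2$ has the positive Fourier transform $\pi\omega/\sinh(\pi\omega/2)$. By Parseval's identity, $\mathbb E(\tanh^2)^{(4)}(sg)<0$. The first two factors in $b_j$ are therefore both negative. ∎

## Appendix B. Proof of Theorem 3.1

**Initialization.** With probability $1-o(1)$, we have $\|W_j(0)\|_\sharp\le\Lambda$, and every row satisfies $|r|\le\Lambda n^{-1/2}$ and $|p_{31}|+|p_{13}|\lesssim n^{-3/2}$. The last bound is Hoeffding's inequality for the signs of the entries.

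The vector $\mathbf x(0)=(nm_j(0))_j$ converges in law to a standard Gaussian. It therefore suffices to condition on such a $W(0)$, with $\mathbf x(0)$ in a fixed compact set on which the $|x_j|$ are distinct and nonzero. Constants may depend on this set.

Negating two teacher factors leaves the labels unchanged. We may thus assume $x_j(0)>0$, except possibly at the index $j_0$ that minimizes $|x_j(0)|$.

**Estimates up to a stopping time.** Let
$$M=\lfloor\Lambda^2n^{d-2}/\eta\rfloor,\qquad s_j(t)=\eta\sum_{u<t}\bar\mu_j(u),$$
and fix a large constant $S$. Let $\tau$ be the first time at which $t=M$, or $\max_js_j\ge S$, or the following condition fails:

> (H) $W$ is regular, the bounds on $r$ in (A.9) hold, and each row of each $W_j$ satisfies $\|\mathbf w-\mathbf w(0)\|\le\eta^{1/4}+\Lambda^2\mu_j$.

The sums $p_{31}$ and $p_{13}$ change by $\lesssim\|\mathbf w-\mathbf w(0)\|/n$. Thus (H) implies (A.9) with $\vartheta=\eta^{1/4}$. Choose $q_0$ so that every $\tilde O(\eta^{1/4})$ below is $o(1)$. Then $|\gamma|\le C\bar\mu_j$ before $\tau$.

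Write (2.1) as
$$\mathbf w^+=\mathbf w+\eta\mathbf g^\perp-\nu\mathbf w^+,\qquad\nu=\sqrt{1+\eta^2\|\mathbf g^\perp\|^2}-1.\tag{B.1}$$
In the cases considered, $\beta/n\le\sigma$, so $\|\mathbf g^\perp-\boldsymbol\xi\|\lesssim\bar\mu_j+\sigma$. Since $M\eta^2\sigma^2n\lesssim\eta$, Lemmas A.1 and A.2 give, for $t\le\tau$,
$$\sum_{u<t}\max\nu\lesssim\eta,\qquad\sum_{u<t}(\max\nu-\min\nu)\lesssim\eta\Big(s_j+n^{-1/2}+\max_{u<t}\rho_j\Big).\tag{B.2}$$
The extrema of $\nu$ are over the rows of $W_j$.

By (A.2), the stopped martingale $\eta\sum\Xi_j^\perp$ has $\sharp$-norm $\lesssim\sqrt\eta$. Its contribution to each $r$ is $\lesssim\sqrt{\eta/n}$, and its contribution to $m_j$ is $\lesssim\sqrt\eta/n$. We work on the event that all these bounds hold.

Sum (B.1), using (A.8) and $\beta\eta M\lesssim1$. For $t\le\tau$,
$$W_j(t)=W_j(0)+\eta\sum_{u<t}\operatorname{diag}(\gamma)\big(W_j^*-\operatorname{diag}(r)W_j\big)+\tilde O(\sqrt\eta),\tag{B.3}$$
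$$r(t)=r(0)+\eta\sum_{u<t}\gamma(1-r^2)-\sum_{u<t}\nu r^++\tilde O(\sqrt{\eta/n}).\tag{B.4}$$
The error in (B.3) is in the $\sharp$-norm. For the last two terms of (A.8), we bounded the spectral norm by the Frobenius norm. Gronwall's inequality now gives
$$\|W_j(t)\|_\sharp\le C_S\Lambda,\qquad\|\mathbf w(t)-\mathbf w(0)\|\le Cs_j+\tilde O(\sqrt\eta),\qquad\max_{u\le t}\rho_j\le2\Lambda n^{-1/2}+Cs_j.\tag{B.5}$$

The mean overlap needs a finer error bound. Besides the martingale, there are three contributions.

- By (B.2) and (B.5), normalization contributes $\lesssim\eta\max_{u\le t}\mu_j+\eta(n^{-1/2}+s_j)^2$.
- The kurtosis term contributes $\lesssim\eta^{1/4}\max_{u\le t}\mu_j$, because $|p_{31}-p_{40}r|\lesssim\omega_j$.
- The term $\mathbf e$ contributes $\lesssim s_j/n+n^{-2}$.

All of these are $o(\max_{u\le t}\mu_j+s_j)$. It follows that $\mu_j\le C(1/n+s_j)$ and
$$m_j(t)=m_j(0)+\eta\sum_{u<t}\operatorname{avg}\gamma(1-r^2)+o(1/n+s_j).\tag{B.6}$$

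**The overlaps become positive.** Consider the system $\dot x_j=c_0\prod_{i\ne j}x_i$ started at $\mathbf x(0)$. It conserves $x_j^2-x_{j_0}^2$. The coordinates with $j\ne j_0$ therefore stay above a positive constant, and $x_{j_0}$ increases at a rate bounded below. After a bounded time all coordinates are at least $1$, and they remain bounded until then.

By (A.10), (B.6) and Gronwall's inequality, $nm_j(t)=x_j(\eta n^{2-d}t)+o(1)$ on this interval, and $s_j=O(1/n)$. By (B.5), no stopping condition is met during it. Hence there is $t_1=O(n^{d-2}/\eta)$, with $t_1<\tau$, at which every $m_j\ge1/(2n)$.

**The overlaps grow.** We show by induction that, for $t_1\le t\le\tau$,
$$m_j(t)\ge\max\{1/(4n),\ c\min(s_j(t),1)\},\tag{B.7}$$
with $c$ independent of $S$. The first bound at earlier times and (A.10) give $\gamma\ge c'\bar\mu_j$ on $[t_1,t)$.

If $s_j(t)$ is below a small constant, then $\rho_j\le1/2$ by (B.5). Equation (B.6) gives
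$$m_j(t)\ge\tfrac1{2n}+\tfrac34c'\big(s_j(t)-s_j(t_1)\big)-o(1/n+s_j(t)),$$
which implies (B.7) because $s_j(t_1)=O(1/n)$.

Otherwise use (B.4). Up to $o(1)$, it is an Euler scheme for $\dot r=1-r^2$ started at zero, with vanishing steps and bounded total length. Every row therefore satisfies
$$r(t)=\tanh\Big(\eta\sum_{u<t}\gamma\Big)+o(1)\ge\tanh(c's_j(t))-o(1),\tag{B.8}$$
and (B.7) follows again.

**Conclusion.** Equations (B.5) and (B.7) give every part of (H) at time $\tau$, except the lower bound on $r$. If $r(\tau)<0$, apply (B.4) from the last time at which $r\ge0$, or from time zero if there is none. On this interval $-\nu r^+\ge0$, and the sum involving $\gamma$ is at least $-O(1/n)$. Thus $r(\tau)\ge-2\Lambda n^{-1/2}$, and (H) holds at $\tau$.

By (B.7), the quantity $y=1/n+\min_js_j$ increases by at least $c_S\eta y^{d-1}$ at each step after $t_1$. Summing its doubling times gives $\tau=O(\Lambda n^{d-2}/\eta)<M$. Hence $s_i(\tau)\ge S$ for some $i$.

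The product $\mu_j\bar\mu_j$ is independent of $j$, and $\mu_j\le2$. So every $j$ satisfies
$$2s_j(\tau)\ge\eta\sum_{u<\tau}\mu_i\bar\mu_i\ge c(S-2).$$
For $S$ large, (B.8) and (A.7) give $\mathcal R(W(\tau))\le\varepsilon$.

Finally, the bound $\mu_j\le C(1/n+s_j)$ gives by induction $s_j=O(\eta/n)$ for $t\le n^{d-2}$. On that interval $\rho_j=o(1)$, and (A.7) proves the second assertion. ∎

## Appendix C. Proof of Theorem 3.2

We compare SGD with a flow that does not involve the teacher. Write $q=q_0$ and $\delta=\Lambda^{-q/2}n^{-1/2}$. For a row of $W_j$, put
$$\mathbf x=\sqrt n\,\mathbf w,\qquad\lambda=\frac1n\sum_kx_k^4\ge1,\qquad h=\frac{2b_j\eta}n,\qquad\epsilon_k=\min\Big\{1,\frac\delta{|x_k(0)|}\Big\}.$$
Lemma A.5 gives $h>0$.

Represent the initial rows as normalized Gaussian vectors. With probability $1-o(1)$, all entries satisfy $n^{-3}\le|x_k(0)|\le\Lambda$. Since $\mathbb E\min\{1,2\delta/|g|\}\lesssim\delta$, Chernoff's bound also shows that the $\epsilon_k$ have average $\lesssim\delta$ along every row and every column.

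Let $\tau$ be the first time at which $t=\lceil n^{\Lambda}\rceil$ or the following condition fails:

> (H′) $W$ is regular, and for all $j$, $\rho_j\le\Lambda^2n^{-1/2}$ and $|m_j|\le\Lambda^{-q/4}n^{-1/2}$.

**Reduction to a scalar equation.** Because $d\ge4$, condition (H′) gives
$$\Gamma_j\le C\big(\Lambda^{-q/4}n^{-1/2}\big)^3\le\delta/n .$$
Lemma A.1 and (A.8) then give $\|\mathbf g^\perp\|\lesssim1/n$, so $\nu\lesssim h/n$. Before $\tau$, equation (B.1) therefore reads
$$x_k^+=x_k+h(\lambda x_k-x_k^3)+\eta\sqrt n\,\xi_k^\perp+\tilde O(h\delta).$$

Define $\zeta_k(0)=0$ and $\zeta_k^+=(1-h)\zeta_k+\eta\sqrt n\,\xi_k^\perp$, with the noise stopped at $\tau$. By (A.2) and a union bound, simultaneously for all entries and all $t\le\tau$,
$$|\zeta_k|\lesssim\eta\sigma\sqrt{n/h}\lesssim\sqrt{\eta\,n^{3-d}}\le\delta .$$

Interpolate $y_k=x_k-\zeta_k$ linearly in the time variable $u=ht$, and keep $\lambda$ constant between steps. Since $h\lesssim\delta$,
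$$\dot y_k=\lambda(u)y_k-y_k^3+\tilde O(\delta).\tag{C.1}$$

**Stability for all times.** Let $\dot z_k=\lambda(u)z_k-z_k^3$ with $z_k(0)=x_k(0)$, using the same function $\lambda$. Then $|z_k|\lesssim1$. The identity $(z_k^{-2})'=2-2\lambda z_k^{-2}$ gives
$$z_k(u)^{-2}\le1+e^{-2u}x_k(0)^{-2}.$$
In particular, $z_k^2\ge1/2$ for $u\ge3\Lambda$.

Put $\ell=\log(y_k/z_k)$. As long as $|\ell|\le1$, we have $\dot\ell=-z_k^2(e^{2\ell}-1)+\tilde O(\delta)/|z_k|$, and so
$$\frac{d|\ell|}{du}\le-\tfrac12z_k^2|\ell|+\tilde O(\delta)\Big(1+\frac{e^{-u}}{|x_k(0)|}\Big).$$
Integrate separately before and after $3\Lambda$. This gives $|\ell|\lesssim\delta/|x_k(0)|$ throughout, provided the resulting bound is less than one. For the other entries we use $|y_k-z_k|\lesssim1$. In both cases,
$$|y_k-z_k|\lesssim\epsilon_k.\tag{C.2}$$

**Removing the teacher.** Let $\bar{\mathbf x}$ solve
$$\dot{\bar x}_k=\Big(\frac1n\sum_l\bar x_l^4\Big)\bar x_k-\bar x_k^3,\qquad\bar{\mathbf x}(0)=\mathbf x(0).$$
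This flow preserves signs and the identity $\|\bar{\mathbf x}\|^2=n$. It does not increase $\max_k|\bar x_k|$, so $|\dot{\bar x}_k|\lesssim1$. The differences $\bar x_k^{-2}-\bar x_l^{-2}$ decay at least as fast as $e^{-2u}$. Hence
$$\bar x_k(u)=\operatorname{sign}x_k(0)+O(n^{-4})\qquad(u\ge5\Lambda).\tag{C.3}$$

By (C.2), the quantity $a^2=\|\mathbf z\|^2/n$ equals $1+\tilde O(\delta)$. Direct differentiation shows that
$$\mathbf z(u)/a(u)=\bar{\mathbf x}\Big(\int_0^ua^2\Big).$$
For $u\le10\Lambda$, the time change is $\tilde O(\delta)$. For larger $u$, both times lie in the range of (C.3). We conclude that
$$|x_k(t)-\bar x_k(ht)|\lesssim\epsilon_k\qquad(t\le\tau).\tag{C.4}$$

**Closing the argument.** Let $\bar W_j(u)$ have rows $\bar{\mathbf x}(u)/\sqrt n$. Conditional on the initial magnitudes, its entries have independent uniform signs and magnitudes at most $\Lambda/\sqrt n$. Hoeffding's inequality, with the usual net argument for the spectral norm, gives
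$$\|\bar W_j\|_2\le C\Lambda,\qquad\rho_j(\bar W)\le C\Lambda^{3/2}n^{-1/2},\qquad|m_j(\bar W)|\lesssim1/n .$$
These bounds hold for all $u$ with probability $1-o(1)$. Indeed, a grid of spacing $n^{-2}$ covers $[0,5\Lambda]$, and (C.3) covers later times.

By (C.4), the absolute row and column sums of $W_j(t)-\bar W_j(ht)$ are $\lesssim\sqrt n\,\delta=\Lambda^{-q/2}$. The Schur test gives the same bound for its spectral norm. Each row overlap differs from that of $\bar W_j$ by $\lesssim\delta$.

Also $\lambda\le\Lambda^2+1$, by (C.4). The drift in (C.1) therefore points inward at $|y_k|=2\Lambda$, and $|x_k|\le2\Lambda+1$.

For $q$ large, these estimates show that (H′) holds at $\tau$. Thus $\tau=\lceil n^\Lambda\rceil$. Equation (A.7) gives the risk, and (C.3)–(C.4) give the assertion about signs.

Minibatch averaging preserves Lemma A.1, which is the only noise estimate used. With population gradients there is no noise and no union bound over $t$, so the time limit can be dropped. ∎

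## Appendix D. Proofs of the Propositions

*Proof of Proposition 3.3.* Since the activations are odd, the randomized teacher is $X\mapsto QF(Q'X)$. Here $F$ is the original teacher, and $Q,Q'$ are Kronecker products of independent signed permutations. We claim that every unit vector $u\in L^2$ satisfies
$$\mathbb E_{Q,Q'}\langle u,F_{W^*}\rangle^2\le\|F\|_{L^2}^2/N^2\le C/N.\tag{D.1}$$

The entries of $Q$ are uncorrelated, with variance $1/N$. Averaging over $Q$ gives $N^{-1}\sum_{a,b}\langle u_a,F_b(Q'\cdot)\rangle^2$.

Decompose scalar functions orthogonally by the characters of the sign group $(\{\pm1\}^n)^d$, indexed by subsets $(S_1,\dots,S_d)$. Flipping all signs in one mode negates $X$. So $F_b$ has only components with every $|S_j|$ odd.

Averaging over the signs in $Q'$ removes cross terms between characters. Averaging over its permutations spreads each character uniformly over $\prod_j\binom n{|S_j|}\ge N$ characters, since $n$ is even. By Cauchy–Schwarz,
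$$\mathbb E\langle u_a,F_b(Q'\cdot)\rangle^2\le\|u_a\|_{L^2}^2\|F_b\|_{L^2}^2/N.$$
This proves (D.1).

Now run the algorithm with $Y$ replaced by zero. Its queries and output are then independent of $Q,Q'$, so its expected absolute cosine is at most $1/N$. By the chain rule and (D.1), the Kullback–Leibler divergence of this run from the true run is at most $CMP/N$ on average. Pinsker's inequality finishes the proof. ∎

*Proof of Proposition 3.4.* We may assume that the expected risk is finite. Condition on the samples, and let $O$ be an orthogonal map fixing their span pointwise. Multiplying the initial first-layer matrix on the right by $O$ preserves its law and changes the trained predictor to $\hat F(O\,\cdot)$. The mean predictor is therefore invariant under all such $O$.

The orthogonal projection of the teacher onto invariant functions is $H=\int F_{W^*}(O\,\cdot)\,dO$. By Jensen's inequality, the expected risk is at least
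$$N^{-1}\big(\|F_{W^*}\|_{L^2}^2-\|H\|_{L^2}^2\big).$$
The function $H$ is odd and has Lipschitz constant $\lesssim1$. Its Jacobian has rank at most $M+1$, since $H$ depends only on $\|X\|$ and the projection of $X$ onto the span. The Gaussian Poincaré inequality gives $\|H\|_{L^2}^2\lesssim M+1$. ∎

*Proof of Proposition 3.5.* We first prove an entrywise form of the rank-one approximation in [4]. There is one path from input entry $\mathbf k$ to output entry $\mathbf a$, so
$$\partial Y_{\mathbf a}/\partial X_{\mathbf k}=\prod_j(W_j^*)_{a_jk_j}\phi_j'(z_j),$$
where the $z_j$ are the pre-activations on that path. Deleting the on-path summand changes each $z_j$ by $\tilde O(n^{-1/2})$ in every fixed moment. It also makes them independent of one another and of $X_{\mathbf k}$. Integrating from $0$ to $X_{\mathbf k}$ and using (A.6) gives
$$\mathbb EY_{\mathbf a}X_{\mathbf k}=\big(c_*+\tilde O(n^{-1/2})\big)\prod_j(W_j^*)_{a_jk_j},\qquad c_*=v_0\prod_j\mathbb E\phi_j'(\sqrt{v_{j-1}}\,g)>0 .$$

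Consequently, the $(ak,bl)$ entry of $\mathbb E\mathcal K_j$ is
$$n^{-1}(W_j^*)_{ak}(W_j^*)_{bl}\big(c_*^2+\tilde O(n^{-1/2})\big).$$
So $\mathbb E\mathcal K_j$ is within $\tilde O(n^{-1/2})$, in Frobenius norm, of $c_*^2$ times the projection onto $W_j^*$.

Both Gram matrices in $\mathcal K_j$ are centered and have Jacobian norm $\lesssim\sqrt{N/n}$. By (A.1), their spectral norms are $\lesssim\sqrt N$, so $\|\mathcal K_j\|_2\lesssim1$. By (A.2), the empirical average is within $o(1)$ of its mean. Its leading singular vector is therefore within $o(1)$ of $\pm W_j^*/\sqrt n$. After scaling by $\sqrt n$, normalizing the rows at most doubles the error.

For unit rows, (A.4) gives
$$\|U_j-U_j^*\|_{L^2}\le C\big(\|U_{j-1}-U_{j-1}^*\|_{L^2}+\|\mathbf w_j-\mathbf w_j^*\|\big).$$
Thus one of $\pm F_W$ has risk $o(1)$. Since $\|Y\|^2/N\to v_d$ in probability, the extra sample selects the correct sign.

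Each Gram matrix costs $O(nN)$ to form. The power method needs $O(\Lambda)$ iterations from a random start, and each costs $O(n^3)\le O(nN)$ per pair. ∎

## References

1. J. D. Hogue, R. M. Kirby and A. Narayan, *Weight matrix dimensionality reduction in deep learning via Kronecker multi-layer architectures*, arXiv:2204.04273.
2. S. Qiu, A. Potapczynski, M. Finzi, M. Goldblum and A. G. Wilson, *Compute better spent: replacing dense layers with structured matrices*, arXiv:2406.06248.
3. A. Potapczynski et al., *Searching for efficient linear layers over a continuous space of structured matrices*, arXiv:2410.02117.
4. S. Oymak and M. Soltanolkotabi, *End-to-end learning of a convolutional neural network via deep tensor decomposition*, arXiv:1805.06523.
5. G. Ben Arous, R. Gheissari and A. Jagannath, *Online stochastic gradient descent on non-convex losses from high-dimensional inference*, J. Mach. Learn. Res. 22 (2021).
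6. J. Bruna, *The multiscale single-index model: a stylized model for hierarchical feature learning*, arXiv:2607.03347.
7. I. Safran and O. Shamir, *Spurious local minima are common in two-layer ReLU neural networks*, ICML 2018.
8. N. Delfosse and P. Loubaton, *Adaptive blind separation of independent sources: a deflation approach*, Signal Processing 45 (1995).
9. E. Abbe and E. Boix-Adserà, *On the non-universality of deep learning: quantifying the cost of symmetry*, NeurIPS 2022.
10. A. Y. Ng, *Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance*, ICML 2004.
11. S. B. Hopkins, T. Schramm, J. Shi and D. Steurer, *Fast spectral algorithms from sum-of-squares proofs: tensor decomposition and planted sparse vectors*, STOC 2016.
12. A. D. Barbour, *Asymptotic expansions based on smooth functions in the central limit theorem*, Probab. Theory Related Fields 72 (1986).
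13. G. Pisier, *Probabilistic methods in the geometry of Banach spaces*, Lecture Notes in Math. 1206 (1986).
14. É. Ricard and Q. Xu, *A noncommutative martingale convexity inequality*, Ann. Probab. 44 (2016).
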